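# How much can dependence speed up topological reconstruction? The sharp constant under polynomial strong mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** About $N\log N$ independent uniform points are needed to form an $r$-dense subset of a closed $C^2$ submanifold of $\mathbb R^d$, where $1/N$ is the relative volume of a ball of radius $r$. We ask how much smaller this number can be for a stationary dependent sample. If the strong mixing coefficients are $O(k^{-a})$, then almost surely at least $(\min(2a,1)-o(1))N\log N$ points are needed as $r\to0$, whatever the marginal law. Conversely, for every larger constant there is a stationary sequence with this mixing rate for which that constant suffices, almost surely, at all small radii. The same statements hold for the time at which the union of the $r$-balls around the sample deformation retracts onto the manifold. Thus the leading constant of independent sampling can be beaten exactly when $a<1/2$.

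## 1. Introduction

Let $(X_i)_{i\in\mathbb Z}$ be a stationary sequence with values in a compact set $\mathbb M\subset\mathbb R^d$, and put $\mathbb X_n=\{X_1,\dots,X_n\}$. If $\mathbb M$ has positive reach and $\mathbb X_n$ is dense enough in it, a union of balls around the sample has the homotopy type of $\mathbb M$. Niyogi, Smale and Weinberger [15] used this to recover a submanifold from independent observations. Kallel and Louhichi [12] extended the method to sets of positive reach and to dependent observations. They gave sufficient sample sizes for $m$-dependent, mixing and Markov sequences.

In such bounds dependence is a cost. It can also be an advantage, since an independent sample spends most of its time waiting for the last few holes, while a sequence with memory can aim at them. Our question is how large this advantage can be when the sequence must forget its past at a prescribed rate. We measure that rate by the strong mixing coefficients
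$$\alpha_k=\sup\{|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|:\ A\in\sigma(X_i,i\le0),\ B\in\sigma(X_i,i\ge k)\}.$$
Up to a factor 4, these are the best coefficients $\Psi(k)$ in the weak dependence condition of [12], which tests covariances of all bounded measurable functions.

Unless stated otherwise, $\mathbb M$ is a compact $C^2$ submanifold without boundary, of dimension $D\ge1$, and $\mu$ is its normalized volume. Balls are closed and Euclidean. If $\omega_D$ is the volume of the unit ball of $\mathbb R^D$, then, uniformly in $x\in\mathbb M$ as $r\to0$,
$$\mu(B(x,r))=\frac{1+o(1)}{N(r)},\qquad N(r):=\frac{\operatorname{vol}(\mathbb M)}{\omega_Dr^D}.\tag{1.1}$$

**Definition 1.1.** The *covering time* $T(r)$ is the least $n$ for which the Hausdorff distance $d_H(\mathbb X_n,\mathbb M)$ is at most $r$. The *reconstruction time* $T^{\rm top}(r)$ is the least $n$ for which $\bigcup_{i\le n}B(X_i,r)$ contains $\mathbb M$ and deformation retracts onto it.

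For independent uniform points, $T(r)$ is asymptotic to $N(r)\log N(r)$; see Flatto and Newman [9] and Janson [10] for much finer results. Our main theorem finds the best constant for every polynomial mixing rate.

**Theorem 1.2.** *Let $\mathbb M$ be as above and let $a>0$.*

1. *Every stationary $\mathbb M$-valued sequence with $\alpha_k=O(k^{-a})$, whatever its marginal law, satisfies*
$$\liminf_{r\to0}\frac{T(r)}{N(r)\log N(r)}\ge\min(2a,1)\quad\text{a.s.}$$
2. *For every $c>\min(2a,1)$ and $\eta\in(0,1)$ there is a stationary $\mathbb M$-valued sequence with $\alpha_k=O(k^{-a})$ and marginal law at least $(1-\eta)\mu$, such that*
$$\limsup_{r\to0}\frac{T(r)}{N(r)\log N(r)}\le c\quad\text{a.s.}$$

**Theorem 1.3.** *Under the same assumptions, both statements hold with $T^{\rm top}$ in place of $T$.*

In particular, the critical rate is $k^{-1/2}$, far from the summability threshold familiar from limit theorems. Here is a heuristic for the constant. Write $N=N(r)$. After $cN\log N$ steps a proportion $N^{-c}$ of the small balls is still empty. Visits to these balls can be hidden among about $N$ ordinary observations. The correlation that this creates between past and future is the square root $N^{-c/2}$, and it must not exceed $\alpha_N\approx N^{-a}$.

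Lower bounds of coupon collector type are known for particular kinds of dependence. The main example is Feige's bound $(1-o(1))n\log n$ for the expected cover time of simple random walk on a graph with $n$ vertices [8]. For mixing dynamical systems, Jurga and Todd [11] and Zhao [16] relate the growth exponent of the covering time to a Minkowski dimension. In the other direction, covering or equidistribution can be accelerated by structured coupons [6], by online thinning [5], or by self-avoidance [4]. Those schemes are not constrained by a mixing rate. We know of no earlier determination of the best covering constant under such a constraint.

For statistics, the first part says that no data-generating mechanism with $\alpha_k=O(k^{-1/2})$ improves, to first order, on independent uniform sampling for this reconstruction method. It concerns the sample and its union of balls, and is not a minimax bound over all estimators. The sequences of the second part are built from $\mathbb M$, and we do not claim that their marginal law is exactly uniform. We also leave open whether the value $2a$ itself is attained when $a<1/2$.

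### 1.1. Contents

Section 2 reduces Theorem 1.3 to Theorem 1.2. Section 3 proves the lower bound by an induction on the block length, in which the direction of time is reversed at each step. Section 4 constructs the sequences of the second part and compares them with independent ones. The proofs of their covering and mixing properties are in Section 5.

## 2. From density to reconstruction

We need a reconstruction statement that loses no constant factor in the radius. The argument is that of [15, Lemma 4.1], also used in [12, Section 2].

**Lemma 2.1.** *Let $\mathbb M$ be a compact set of reach $\tau>0$ and let $0<r<\tau$. If $S\subset\mathbb M$ is finite and $d_H(S,\mathbb M)\le r-r^2/\tau$, then $\bigcup_{x\in S}B(x,r)$ deformation retracts onto $\mathbb M$.*

*Proof.* The nearest point projection onto $\mathbb M$ is continuous on this union. So it suffices to show that the union contains the segment from each of its points $v$ to its projection $p$.

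Let $v\in B(q,r)$ with $q\in S$, and put $t=|v-p|\le r$. Federer's inequality [7, Theorem 4.8(7)] states that $(v-p)\cdot(q-p)\le t|q-p|^2/(2\tau)$. Hence
$$r^2\ge t^2+|q-p|^2(1-t/\tau).$$
If $|q-p|\le r$, the segment lies in $B(q,r)$. Otherwise $t\le r^2/\tau$, and it lies in $B(x,r)$ for any $x\in S$ within $r-r^2/\tau$ of $p$. ∎

Consequently $T(r)\le T^{\rm top}(r)\le T(r-r^2/\tau)$. Since $N(r-r^2/\tau)\sim N(r)$, Theorem 1.3 follows from Theorem 1.2.

## 3. Blocks and a lower bound for the Hausdorff distance

The main technical result involves no geometry.

**Proposition 3.1.** *Let $0<a<1/2$, $0<c<2a$ and $0<b\le1$, and let $(X_i)$ be stationary with $\alpha_k=O(k^{-a})$. There is $\kappa>0$ such that the following holds for all small $p$. Given at least $b/p$ disjoint Borel sets, each of marginal probability at most $p$, the probability that all of them are visited during $[1,\,cp^{-1}\log(1/p)]$ is at most $p^\kappa$.*

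We use the covariance inequality of Dehling and Philipp [3]. If $f$ and $g$ are bounded random vectors in a separable Hilbert space, measurable with respect to $\sigma(X_i,i\le0)$ and $\sigma(X_i,i\ge k)$ respectively, then, with an absolute constant $C$,
$$|\mathbb E(f,g)-(\mathbb Ef,\mathbb Eg)|\le C\alpha_k\operatorname{ess\,sup}\|f\|\operatorname{ess\,sup}\|g\|.\tag{3.1}$$

This makes the normalized number of unvisited sets an approximate martingale. The difficulty is to prevent that martingale from collapsing. We show that it cannot lose much mass in a short block, and deduce that it hardly moves.

### 3.1. Normalized vacancy indicators

Call the given sets *coupons*. Let $N$ be the power of 2 with $1/4<Np\le1/2$, and put $L=\log N$. Keep between $bN$ and $N$ coupons. For functions on the coupons write
$$\langle f\rangle=N^{-1}\sum_xf(x),\qquad\|f\|^2=\langle f^2\rangle.$$
Let $\mathcal F_t=\sigma(X_i,i\le t)$. Let $v_{s,t}(x)$ be the indicator that $x$ is not visited during $(s,t]$, and put $P_k=\mathbb Ev_{0,k}$. Constants $C$ do not depend on $N$ or on the coupons.

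**Lemma 3.2.** *If $f$ is $\mathcal F_0$-measurable and $\|f\|\le H$ a.s., then*
$$|\mathbb E\langle f(v_{0,k}-P_k)\rangle|\le CHk^{1/2-a}N^{-1/2}.$$

*Proof.* Write $1-v_{0,k}=\sum_{1\le 2^j\le k}g_j$, where $g_j(x)$ indicates that the last visit to $x$ in $[1,k]$ falls in $[2^j,2^{j+1})$. Then $g_j$ depends only on $(X_i)_{i\ge2^j}$, and $\|g_j\|^2\le2^j/N$. Apply (3.1) and sum, using $a<1/2$. ∎

Fix a small $\gamma>0$ and put $i_*=\lceil2/a\rceil$. Let $G$ be the power of 2 in $[N^\gamma,2N^\gamma)$. The block lengths are
$$k_i=G^{i+i_*},\qquad0\le i\le I,$$
where $I\le1/\gamma$ is the largest index with $k_I\le N$. Note that $k_i^{-a}\le G^{-ai-2}$.

For $k\le N$ we have $P_k\ge1-kp\ge1/2$. Put $\lambda_k=-k^{-1}\log P_k$. Apply Lemma 3.2 to $f(x)=\pm(1-v_{-k,0}(x))$, with suitable deterministic signs. This gives $\langle|P_{2k}-P_k^2|\rangle\le Ck^{1-a}/N$, and therefore
$$\langle N|\lambda_{2k}-\lambda_k|\rangle\le Ck^{-a}\qquad(k\le N/2).$$
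Sum over the powers of 2 in $[k_0,N/2]$ and apply Markov's inequality. After discarding a deterministic set of coupons, we may assume that $b/2\le\langle1\rangle\le1$ and that
$$N|\lambda_k-\lambda_{k_0}|\le CG^{-2}$$
for every coupon and every power of 2 in $[k_0,N]$.

Set $\lambda=\lambda_{k_0}$. Then $\lambda\le\bar\lambda:=p(1+k_0p)\le1/N$. Define
$$y_{s,t}=e^{\lambda(t-s)}v_{s,t},\qquad\text{so that}\qquad y_{s,u}=y_{s,t}\,y_{t,u}.$$
If $k\in[k_0,N]$ is a power of 2, then $y_{0,k}\le e$ and $|\mathbb Ey_{0,k}-1|\le CG^{-2}k/N$. For such $k$, and for $\mathcal F_t$-measurable $f$ with $\|f\|\le H$, Lemma 3.2 yields
$$|\mathbb E\langle f(y_{t,t+k}-1)\rangle|\le CHk^{1/2-a}N^{-1/2}+CG^{-2}\frac kN\,\mathbb E\langle|f|\rangle.\tag{3.2}$$

Let $n_1$ be the largest multiple of $N$ with $e^{\bar\lambda n_1}\le G^{2a}$, and put $n_i=in_1$. Then $y_{s,t}\le G^{2ai}$ whenever $t-s\le n_i$. Also
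$$(1-o(1))\,2a\big(1-(i_*+1)\gamma\big)\frac Lp\le n_I\le CNL.$$
We choose $\gamma$ so small that $n_I\ge cp^{-1}\log(1/p)$ for small $p$.

The reversed sequence $(X_{1-i})$ has the same $\alpha_k$ and the same $P_k$. Everything in this section therefore applies to it too.

Call a random variable $\xi\ge0$ *negligible* if $\mathbb E\min(\xi,1)\le N^{-\kappa}$ for some $\kappa>0$ and all large $N$. Such bounds will be uniform in the coupons and in the time indices. A sum of $O(L)$ negligible variables is negligible.

**Lemma 3.3.** *Let $n\le n_I$ be a multiple of $N$, and let $w\ge0$ be $\mathcal F_0$-measurable with $we^{\lambda n}\le G^{2aI}$. For $R\ge1/G$,*
$$\mathbb P\Big(\max_{0\le j\le n/N}\langle wy_{0,jN}\rangle>R\Big)\le\mathbb E\min(\langle w\rangle/R,1)+CL/G.$$
*In particular, if $\langle w\rangle$ is negligible, so is $\langle wy_{0,n}\rangle$.*

*Proof.* Put $M_j=\langle wy_{0,jN}\rangle$, and let $\sigma$ be the first $j$ with $M_j>R$. For $j<n/N$, the function $f=1_{\{\sigma>j\}}wy_{0,jN}$ satisfies $\langle f\rangle\le R$ and $\|f\|^2\le G^{2aI}R$. Since $N^{-a}\le G^{-aI-2}$, (3.2) gives
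$$\mathbb E[1_{\{\sigma>j\}}(M_{j+1}-M_j)]\le CG^{-2}(\sqrt R+R)\le CR/G.$$
Summing over $j$,
$$R\,\mathbb P(0<\sigma\le n/N)\le\mathbb E[M_0;M_0\le R]+CLR/G.$$
Divide by $R$ and add $\mathbb P(M_0>R)$. For the last assertion take $R=N^{-\kappa/2}$, where $\kappa\le\gamma$ is an exponent of negligibility for $\langle w\rangle$. ∎

### 3.2. The induction on block lengths

Let $n$ be a multiple of $N$, and cut $(n,n+N]$ into consecutive blocks $J$ of length $k_i$. Let $S_J$ be the set of coupons whose first visit after time $n$ falls in $J$, and put $m_J=\langle y_{0,n}1_{S_J}\rangle$. Consider the statement

$(H_i)$  *for all multiples $n$ of $N$ in $[0,n_i]$, the sum $\sum_Jm_J1_{\{m_J>3k_i/N\}}$ is negligible.*

It says that long vacancies rarely end in bursts. The statement $(H_0)$ holds because $S_J$ has at most $k_0$ elements.

**Lemma 3.4.** *Assume $(H_i)$ for some $i<I$, and let $\theta\ge(b/2)k_{i+1}/N$. Let $\Phi:[0,\infty)\to[0,\infty)$ have a derivative that is bounded by 1 in absolute value, is $1/\theta$-Lipschitz, and is constant on $[2\theta,\infty)$. Let $(V_u)$ be finitely many disjoint $\mathcal F_0$-measurable sets of coupons, and put*
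$$F_t=\sum_u\Phi(\langle y_{0,t}1_{V_u}\rangle).$$
*If $F_0=0$, then $F_n$ is negligible for all multiples $n$ of $N$ in $[0,n_{i+1}]$.*

*Proof.* Write $Y_t=y_{0,t}$. Cut $(0,n]$ into blocks $J=(s,t]$ of length $k_i$, and put $\Delta_J=\langle|Y_t-Y_s|\rangle$.

*Step 1: the increments are small.* For $J\subset(jN,(j+1)N]$, let $S_J$ be the set of coupons whose first visit after $jN$ falls in $J$, and put $z_J=\langle Y_{jN}1_{S_J}\rangle$. Then
$$\Delta_J\le Cz_J+C\frac{k_i}N\langle Y_{jN}\rangle.$$
Let $h=\max(0,jN-n_i)\le n_1$, and call $J$ *heavy* if $\langle y_{h,jN}1_{S_J}\rangle>3k_i/N$. If $J$ is not heavy, then $z_J\le3G^{2a}k_i/N$, since $y_{0,h}\le G^{2a}$.

For fixed $j$, the function $w=y_{h,jN}\sum_{J\text{ heavy}}1_{S_J}$ depends only on $(X_l)_{l>h}$, and $\langle w\rangle$ is negligible by $(H_i)$. By Lemma 3.3 for the reversed sequence, $\langle wy_{0,h}\rangle=\sum_{J\text{ heavy}}z_J$ is negligible too. Summing over $j$, the total $\xi$ of the $z_J$ over all heavy blocks satisfies $\mathbb E\min(\xi,1)\le N^{-\kappa}$. We may take $\kappa\le\gamma\min(2a,1-2a)$.

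Put $R=N^{\kappa/2}$, so that $R\le G^{2a}$ and $RG^{2a-1}\le1/R$. Let $\sigma$ be the minimum of $n$ and the first multiple of $N$ at which $\langle Y\rangle>R$. Lemma 3.3 gives $\mathbb P(\sigma<n)\le CL/R$.

From now on only blocks in $(0,\sigma]$ are considered. They satisfy
$$\sum_J\Delta_J\le CLR,\qquad\Delta_J\le CG^{2a}\frac{k_i}N+Cz_J1_{\{J\text{ heavy}\}}.\tag{3.3}$$
The sum $\xi'$ of $z_J$ over the heavy ones is at most $\min(\xi,CLR)$. Hence $\mathbb E\xi'\le CL/R$.

*Step 2: Taylor expansion.* Define $\phi_t(x)=\Phi'(\langle Y_t1_{V_u}\rangle)$ for $x\in V_u$, and $\phi_t=0$ outside $\bigcup_uV_u$. For $J=(s,t]$,
$$F_t-F_s\le\langle\phi_s(Y_t-Y_s)\rangle+\min(2\Delta_J,\Delta_J^2/\theta).$$
Distinguish according to which term is larger in the second bound of (3.3). The remainders then add up to at most $CLRG^{2a-1}+C\xi'$, whose expectation is at most $CL/R$.

*Step 3: the linear terms.* We regroup them dyadically, as in sewing arguments (compare Lê [13]):
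$$\sum_{J=(s,t]}\langle\phi_s(Y_t-Y_s)\rangle=\sum_{jN<\sigma}\langle\phi_{jN}(Y_{(j+1)N}-Y_{jN})\rangle+\sum_k\sum_t\langle(\phi_t-\phi_{t-k})(Y_{t+k}-Y_t)\rangle.\tag{3.4}$$
Here $k$ runs over the powers of 2 in $[k_i,N/2]$, and $t$ over the odd multiples of $k$ in $(0,\sigma)$.

A term of the double sum equals $\langle f(y_{t,t+k}-1)\rangle$ with $f=(\phi_t-\phi_{t-k})Y_t$. For $m,m'\ge0$ we have
$$m\,|\Phi'(m)-\Phi'(m')|^2\le8|m-m'|.$$
For $m\le4\theta$ this follows from the Lipschitz bound. For $m>4\theta$, either the left side vanishes or $m'<m/2$. Consequently
$$\|f\|^2\le8G^{2a(i+1)}\langle|Y_t-Y_{t-k}|\rangle,\qquad\langle|f|\rangle\le2eR.$$

Call $(t,k)$ *regular* if $t<\sigma$ and $\langle|Y_t-Y_{t-k}|\rangle\le Gk/N$. This event belongs to $\mathcal F_t$. By (3.2), the expectation of the term restricted to this event is at most
$$C\frac kN\big(G^{a(i+1)+1/2}k_i^{-a}+G^{-2}R\big)\le\frac CG\,\frac kN.$$
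The regular terms thus contribute at most $CL^2/G$ in expectation. The first sum on the right of (3.4) is treated in the same way, with $k=N$ and $\|f\|^2\le G^{2a(i+1)}R$. It contributes at most $CL/G$.

For fixed $k$, the intervals $(t-k,t]$ are disjoint, and so are the intervals $(t,t+k]$. By (3.3), at most $CLRN/(Gk)$ values of $t<\sigma$ are not regular. Each corresponding term is at most $2\sum_{J\subset(t,t+k]}\Delta_J$. By (3.3) again, these terms add up to at most $CLRG^{2a-1}+C\xi'$. There are $O(L)$ values of $k$.

Altogether $\mathbb EF_\sigma\le CL^2/R$. Since $F_\sigma\ge0$ and $\mathbb P(\sigma\ne n)\le CL/R$, the variable $F_n$ is negligible. ∎

*Proof of Proposition 3.1.* Suppose that $(H_i)$ holds for the sequence and for its reversal, with $i<I$. Cut $(-N,0]$ into blocks of length $k_{i+1}$. Let $V_u$ be the set of coupons whose last visit up to time 0 lies in the $u$-th block. Take $\theta=k_{i+1}/N$, and define $\Phi$ by
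$$\Phi(0)=0,\qquad\Phi'(m)=\min\big(1,(m/\theta-1)_+\big).$$
Then $F_0=0$, because $\langle1_{V_u}\rangle\le\theta$. Also $\Phi(m)\ge m/2$ for $m>3\theta$. So Lemma 3.4 gives $(H_{i+1})$ for the reversed sequence. Applying the same argument to the reversed sequence gives $(H_{i+1})$ for the original one. After a bounded number of steps we reach $(H_{I-1})$.

Now apply Lemma 3.4 with $i=I-1$, with the single set of all remaining coupons, with $\theta=b/2$, and with $\Phi(m)=(\theta-m)_+^2/(2\theta)$. Again $F_0=0$, so $F_{n_I}$ is negligible. But $F_{n_I}=b/4$ if all coupons have been visited by time $n_I$. ∎

*Proof of Theorem 1.2(1).* By decreasing $a$, it suffices to treat $a<1/2$. Let $\nu$ be the marginal law, let $0<\epsilon<1$, and put $p=(1+\epsilon)/N(r)$. By Fubini's theorem and (1.1),
$$\int\nu(B(x,r))\,\mu(dx)=\frac{1+o(1)}{N(r)}.$$
Hence the set of $x$ with $\nu(B(x,r))\le p$ has $\mu$-measure at least $\epsilon/3$ for small $r$. A maximal subset of it with mutual distances greater than $2r$ has at least $b/p$ points, where $b=\epsilon2^{-D-2}$.

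The $r$-balls around these points are disjoint, and all are visited by time $T(r)$. For $c<2a$, Proposition 3.1 gives
$$\mathbb P\big(T(r)\le cp^{-1}\log(1/p)\big)\le p^\kappa.$$
Apply the Borel–Cantelli lemma along $r=(1+\epsilon)^{-j}$ and use the monotonicity of $T$. Then let $\epsilon\to0$ and $c\to2a$. ∎

**Remark 3.5.** The logarithmic factor is also unavoidable on an arbitrary infinite compact set, in particular on sets of positive reach that are not manifolds. Let $P(r)$ be the largest number of disjoint $r$-balls centered in the set. At least half of them have marginal probability at most $2/P(r)$. If $\alpha_k=O(k^{-a})$, Proposition 3.1 gives $T(r)\ge(\min(a,1/2)-o(1))P(r)\log P(r)$ with probability tending to one.

## 4. Mixing sequences that become dense early

We start from a Poisson process in continuous time and add a point to a ball when it has been empty for too long. Decoy points prevent the future from recognizing these additions. A queue then turns the point process into a sequence.

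Fix $c\in(0,1)$ and a small $\epsilon=1/m$, with $m$ an integer. The constant implied in $O(\epsilon)$ depends only on $D$. Other constants may depend on $c$, $\epsilon$ and $\mathbb M$.

### 4.1. Test balls and cells

Put
$$r_j=(1-\epsilon)^j,\qquad N_j=N(r_j),\qquad\ell_j=cN_j\log N_j.$$
The *test balls of generation $j$* are the sets $B(z,r_j)\cap\mathbb M$, where $z$ runs over a maximal $\epsilon r_j$-separated subset of $\mathbb M$. There are at most $CN_j$ of them.

*Level $i$* consists of the generations $j_i\le j<j_{i+1}$, where $j_i=\lceil(1+\epsilon)^i\rceil$. Only levels $i\ge i_0$ are used, and the large integer $i_0$ is chosen last. Put
$$\Lambda_i=N_{j_i},\qquad m'=\lceil8m/c\rceil,\qquad W_i=m'\epsilon\max_{j_i\le j<j_{i+1}}\ell_j.$$
Then $\log\Lambda_i$ grows exponentially in $i$. Within level $i$,
$$\Lambda_i\le N_j\le\Lambda_i^{1+2\epsilon},\qquad\Lambda_i\le\ell_j\le W_i\le\Lambda_i^{1+3\epsilon}.$$

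The *cells of level $i$* are the half-open dyadic cubes of $\mathbb R^d$ whose side is the power of 2 in $[r_{j_i}^{1-\epsilon},2r_{j_i}^{1-\epsilon})$. All grids are translated by one common vector, so cells of different levels are nested. At most $C\Lambda_i^{1-\epsilon}$ cells of level $i$ meet $\mathbb M$. Each contains at most $\Lambda_i^{O(\epsilon)}$ test balls of level $i$.

A test ball is *cut* if it is not contained in a single cell of its level. For a translation vector uniform in $[0,1]^d$, a ball of level $i$ is cut with probability at most $Cr_{j_i}^\epsilon$. Since $\sum_ij_{i+1}r_{j_i}^\epsilon<\infty$, we can fix a translation for which
$$\sum_{B\text{ cut}}\mu(B)<\infty.\tag{4.1}$$

### 4.2. The arrivals

Take the following independent Poisson processes, whose second coordinate is time:

- a *main process* $\Pi$ on $\mathbb M\times\mathbb R$, of intensity $(1-\epsilon)\mu\otimes dt$;
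- for each level $i$, a *reserve process* $\Pi_i$ on $\mathbb M\times\mathbb R$, of intensity $i^{-2}\mu\otimes dt$;
- for each test ball $B$, a process of *proposals* on $B\times\mathbb R$, of intensity $\frac5{c\epsilon}\mu\otimes dt$.

Each proposal of level $i$ carries an independent coin, which shows heads with probability $q_i=j_i^{-2}$.

If $B$ has generation $j$ and $J$ is a time interval of length $s\ell_j$, then (1.1) gives
$$\mathbb P(\Pi(B\times J)=0)\le N_j^{-cs(1-2\epsilon)}.\tag{4.2}$$

Let $B$ be an uncut ball of generation $j$ and level $i$. Its *age* is the time elapsed since the last point of $\Pi$ in $B$. A *stage* of $B$ is a maximal time interval on which $\lfloor\text{age}/(\epsilon\ell_j)\rfloor$ takes a constant value in $\{m,\dots,m'-1\}$. The first proposal of $B$ in a stage is called an *alarm*.

Thus an alarm at time $t$ implies $\Pi(B\times(t-\ell_j,t])=0$. Whether a proposal at time $t$ is an alarm depends only on $\Pi$ and the proposals of $B$ in $B\times[t-W_i,t]$.

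**Lemma 4.1.** *There is an integer $K$ such that, for all large $i$, the probability of more than $K$ alarms of level $i$ in a given cell of level $i$ during a given interval of length $2W_i$ is at most $\Lambda_i^{-4}$.*

An alarm of $B$ at time $t$ is a *repair* if both of the following hold:

- (R1) the cell containing $B$ has at most $K$ alarms of level $i$ during $(t-W_i,t]$;
- (R2) $\Pi_i(B\times(t-\ell_j,t])=0$.

A proposal is *accepted* if its ball is cut, if its coin shows heads, or if it is a repair. The *arrivals* are the points of $\Pi$, the points of all the $\Pi_i$, and the accepted proposals.

If $i_0$ is large, the arrivals have three properties.

- (L1) The main and reserve points, together with the proposals accepted because of a cut or a coin, form a Poisson process of rate at most $1-\epsilon/2$. This follows from (4.1) and the convergence of $\sum i^{-2}$ and $\sum j_{i+1}q_i$.
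- (L2) In any interval of length $u$, the levels with $W_i\le u$ make at most $\epsilon u/8$ repairs. Indeed, by (R1), a cell has at most $K$ repairs of its level in an interval of length $W_i$. So level $i$ makes at most $Cu\Lambda_i^{-\epsilon}$.
- (L3) The mean rate of repairs of level $i$ is at most $\Lambda_i^{-c+O(\epsilon)}$. This follows from (4.2).

### 4.3. From arrivals to a sequence

The arrivals join a first-in first-out queue. At each integer time $n$, the oldest waiting point leaves, and $X_n$ is its position in $\mathbb M$. If no point is waiting, $X_n$ is a fresh point with law $\mu$.

The arrival process is stationary and ergodic, being a factor of Poisson processes. Its rate is less than 1, by (L1) and (L2). Write $A(s,t]$ for the number of arrivals in $(s,t]$. By Loynes' construction [14], the queue has a stationary version, whose length just after time $n$ is
$$Z_n=\sup_{u\in\{0,1,2,\dots\}}\big(A(n-u,n]-u\big).$$
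This version empties infinitely often in both directions of time. Thus $(X_n)$ is stationary, and $X_n$ depends only on the randomness up to time $n$.

The ergodic theorem gives $Z_n=o(n)$ a.s. So every point that arrives during $(0,n]$ appears among $X_1,\dots,X_{n+o(n)}$. Counting the points of $\Pi$ in a Borel set then shows that the marginal law is at least $(1-\epsilon)\mu$.

**Proposition 4.2.** *This sequence satisfies $\limsup_{r\to0}T(r)/(N(r)\log N(r))\le c+O(\epsilon)$ a.s.*

**Proposition 4.3.** *Its mixing coefficients satisfy $\alpha_k\le Ck^{-c/2+O(\epsilon)}$.*

Lemma 4.1 and these two propositions are proved in Section 5.

### 4.4. Comparison with independent samples

*Proof of Theorem 1.2(2).* If $a<1/2$, run the construction with a parameter in $(2a,1)$ that is smaller than the prescribed constant, and take $\epsilon\le\eta$ small enough.

If $a\ge1/2$, take independent points with law $\mu$. The probability that some test ball of generation $j$ is empty after $(1+\epsilon)N_j\log N_j$ steps is at most $CN_j^{-\epsilon/2}$. A sample that meets all these balls is $(1+\epsilon)r_j$-dense. The Borel–Cantelli lemma, followed by $\epsilon\to0$, shows that the upper limit is at most 1. ∎

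By Theorem 1.2(1), no i.i.d. sequence has a constant below 1, whatever its marginal law. The gain for $a<1/2$ therefore comes from dependence, and not from the small change in that law.

## 5. Deferred proofs

### 5.1. Proof of Lemma 4.1

A *box* is a set $B\times(h\ell_j/2,(h+1)\ell_j/2]$, where $h\in\mathbb Z$ and $B$ is a test ball of generation $j$ in level $i$. An alarm of $B$ at time $t$ provides a box inside $B\times(t-\ell_j,t]$ that contains no point of $\Pi$. Each box is provided by at most $m$ alarms. For the given cell and time interval, at most $\Lambda_i^{O(\epsilon)}$ boxes can occur.

Measure sets by the intensity of $\Pi$. Each box has mass at least $(c/3)\log\Lambda_i$. Two boxes of generations $j\le j'$ intersect in mass at most $(1-\epsilon)^{D(j'-j)}\log\Lambda_i$, since the intersection lies in the smaller ball times the shorter interval.

Put $u=\lceil20/c\rceil$, and choose $s$ with $(1-\epsilon)^{Ds}\le c/(6u)$. A box meets only a bounded number of boxes whose generation differs from its own by less than $s$. So if $K$ is a large constant and there are more than $K$ alarms, we can greedily select $u$ empty boxes, any two of which are disjoint or at least $s$ generations apart. Their union has mass at least $(uc/4)\log\Lambda_i$.

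By a union bound, the probability that such a selection exists is at most
$$\big(\Lambda_i^{O(\epsilon)-c/4}\big)^u\le\Lambda_i^{-4}$$
for small $\epsilon$. ∎

### 5.2. Proof of Proposition 4.2

Let $B$ have generation $j$ and level $i$. We show that it receives an arrival during $(0,(1+2\epsilon)\ell_j]$, except with probability $C\Lambda_i^{-4}$.

A given interval of length $\epsilon\ell_j$ contains no proposal of $B$ with probability at most $N_j^{-4}$. This settles the case of a cut ball.

Suppose that $B$ is uncut and receives no point of $\Pi$ during $(0,(1+2\epsilon)\ell_j]$. By (4.2), we may exclude an event of probability at most $N_j^{-4}$ and assume that its age at the end of this interval is less than $m'\epsilon\ell_j$. Then $[\ell_j,(1+2\epsilon)\ell_j]$ contains a complete stage, of length $\epsilon\ell_j$.

The proposals are independent of $\Pi$. So, except with probability $N_j^{-4}$, this stage contains an alarm, say at time $t$. By Lemma 4.1 applied to $(-W_i,W_i]$, condition (R1) holds except with probability $\Lambda_i^{-4}$. If (R2) holds, the alarm is a repair. If (R2) fails, a reserve point has arrived in $B$ during $(t-\ell_j,t]\subset(0,t]$. This proves the claim.

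The exceptional probabilities are summable over all test balls. Since $Z_n=o(n)$, we get
$$T((1+\epsilon)r_j)\le(1+2\epsilon+o(1))\,cN_j\log N_j\quad\text{a.s.}$$
The proposition follows from the monotonicity of $T$. ∎

### 5.3. A bound on the maximal correlation

For $\sigma$-fields $\mathcal A$ and $\mathcal B$, let $\rho(\mathcal A,\mathcal B)$ be the supremum of the correlations between $f\in L^2(\mathcal A)$ and $g\in L^2(\mathcal B)$. It dominates their strong mixing coefficient. The theorem of Csáki and Fischer [2] (see also [1]) states that, if the $\sigma$-fields $\mathcal A_n\vee\mathcal B_n$ are independent, then
$$\rho\Big(\bigvee_n\mathcal A_n,\bigvee_n\mathcal B_n\Big)=\sup_n\rho(\mathcal A_n,\mathcal B_n).\tag{5.1}$$

The *input* of a cell $U$ of level $i$ consists of the restrictions to $U$ of $\Pi$ and of the $\Pi_{i'}$ with $i'\ge i$, together with the proposals of the uncut balls of levels $\ge i$ contained in $U$. The *outcome* of a proposal records only whether it is accepted. Let

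- $\mathcal A(U)$ be generated by the input up to time 0, together with the coins of those proposals;
- $\mathcal B(U)$ be generated by the input after time 0, together with the outcomes of those proposals, but not their coins.

Different cells of one level give independent pairs of $\sigma$-fields.

**Lemma 5.1.** *For large $i$ and every cell $U$ of level $i$, we have $\rho(\mathcal A(U),\mathcal B(U))\le\Lambda_i^{-c/2+O(\epsilon)}$.*

*Proof.* By martingale convergence, it suffices to include only outcomes of levels $\le I$ and to prove a bound uniform in $I$. With this restriction, let $\rho_i$ be the supremum of the maximal correlation over cells of level $i$. Then $\rho_{I+1}=0$.

Fix a cell $U$ of level $i\le I$, and drop $U$ from the notation. Let $\mathcal B'$ be defined like $\mathcal B$, but without the outcomes of level $i$. Apply (5.1) to the subcells of level $i+1$, to $\Pi_i$, and to the proposals of level $i$. This gives
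$$\rho(\mathcal A,\mathcal B')\le\rho_{i+1}.\tag{5.2}$$
In the rest of the proof, balls, alarms and outcomes are those of level $i$ in $U$, and $j$ denotes the generation of the ball in question.

*The law of the outcomes.* Given $\mathcal A\vee\mathcal B'$, the outcomes after time 0 are independent. Repairs are accepted, and other proposals are accepted with probability $q_i$. Call this conditional law $Q$.

Let $Q_0$ be the law obtained by treating every proposal in $(0,2W_i]$ as a non-repair. It is $\mathcal B'$-measurable, because repairs after time $2W_i$ depend only on the input after time 0. At most $2K$ alarms in $(0,2W_i]$ satisfy (R1). Hence
$$Q\le q_i^{-2K}Q_0.\tag{5.3}$$

Take $f\in L^2(\mathcal A)$ and $g\in L^2(\mathcal B)$ with mean zero and norm one. We regard $g$ as a function of the data generating $\mathcal B'$ and of the outcomes.

*Long vacancies in the future.* Let $E$ be the event that some ball receives no point of $\Pi$ throughout a subinterval of $(0,2W_i]$ of length $(1-\epsilon)\ell_j$. Discretizing time in steps $\epsilon\ell_j$ and using (4.2), we get $\mathbb P(E)\le\Lambda_i^{-c+O(\epsilon)}$. The event $E$ belongs to $\mathcal B'$ and is independent of $\mathcal A$. Therefore
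$$|\mathbb E[fg1_E]|\le\mathbb P(E)^{1/2}\le\Lambda_i^{-c/2+O(\epsilon)}.\tag{5.4}$$

*The role of the reserve process.* Outside $E$, an alarm of $B$ at a time $t\in(0,2W_i]$ has $t<(1-\epsilon)\ell_j$. It therefore violates (R2) whenever $\Pi_i$ has a point in $B\times(-\epsilon\ell_j,0]$. The probability that there is no such point is $\exp(-i^{-2}\epsilon\ell_j\mu(B))$, which is at most $1/(4K)$ for large $i$.

The restriction of $\Pi_i$ to negative times is independent of $\mathcal B'$ and the alarms taken together, since finer levels do not use $\Pi_i$. Condition (R1) involves only the alarms. So outside $E$, and conditionally on $\mathcal B'$, we have $Q=Q_0$ with probability at least $1/2$. Define the $\mathcal B'$-measurable variables
$$g_0=1_{E^c}\int g\,dQ_0,\qquad\hat g=1_{E^c}\Big(\int g^2\,dQ_0\Big)^{1/2}.$$
Then $|g_0|\le\hat g$, and
$$\mathbb E\hat g^2\le2\,\mathbb E[\hat g^21_{\{Q=Q_0\}}]\le2\,\mathbb Eg^2=2.$$
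By (5.2) and (5.3),
$$|\mathbb E[fg1_{E^c}]|\le\sqrt2\,\rho_{i+1}+q_i^{-2K}\,\mathbb E\big[|f|\,\hat g\,1_{\{Q\ne Q_0\}}\big].\tag{5.5}$$

*Vacancies across time 0.* Let $E_s^-\in\mathcal A$ be the event that some ball receives no point of $\Pi$ during $(-s\epsilon\ell_j,0]$. Define $E_s^+\in\mathcal B'$ in the same way, with $(0,s\epsilon\ell_j]$.

Outside $E$, the event $Q\ne Q_0$ requires an alarm at some time $t\in(0,(1-\epsilon)\ell_j)$. With $s=\lfloor t/(\epsilon\ell_j)\rfloor<m$, this implies $E^-_{m-1-s}\cap E^+_s$. By (4.2),
$$\mathbb P(E^-_{m-1-s})\,\mathbb P(E^+_s)\le\Lambda_i^{-c+O(\epsilon)}.$$
Apply (5.2) to $|f|1_{E^-_{m-1-s}}$ and $\hat g1_{E^+_s}$, and bound their means by the Cauchy–Schwarz inequality. This gives
$$\mathbb E\big[|f|1_{E^-_{m-1-s}}\,\hat g1_{E^+_s}\big]\le\sqrt2\big(\Lambda_i^{-c/2+O(\epsilon)}+\rho_{i+1}\big).$$
Summing over $s$ and combining with (5.4) and (5.5), we obtain
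$$\rho_i\le Cq_i^{-2K}\big(\Lambda_i^{-c/2+O(\epsilon)}+\rho_{i+1}\big).$$
Since $Cq_i^{-2K}\le e^{C'i}$, iteration gives
$$\rho_i\le\sum_{l\ge i}e^{C'l^2}\Lambda_l^{-c/2+O(\epsilon)}.$$
As $\log\Lambda_l$ grows exponentially, this is at most $\Lambda_i^{-c/2+O(\epsilon)}$ for large $i$, uniformly in $I$. ∎

### 5.4. Proof of Proposition 4.3

Let $k$ be large, and let $i$ be the first level with $2W_i\ge k$. For levels below $i$, the outcomes after time $k$ depend only on the Poisson processes and coins after time 0.

Let $X'$ be the output of a queue that is started empty at time $k$, is fed by the arrivals after $k$, and uses the same fresh points as $X$. Then $X'$ is determined by the $\mathcal B(U)$, for the cells $U$ of level $i$, and by the remaining randomness after time 0. That remaining randomness consists of the lower levels, the cut balls and the fresh points. It is independent of all the $\mathcal A(U)\vee\mathcal B(U)$, and its past and future are independent. By (5.1) and Lemma 5.1,
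$$\rho\big(\sigma(X_n,n\le0),\sigma(X')\big)\le\Lambda_i^{-c/2+O(\epsilon)}\le k^{-c/2+O(\epsilon)}.$$

If $Z_n=0$ for some $n\in[k,2k]$, then the restarted queue is empty at that time too. In that case $X$ and $X'$ agree after time $2k$. Otherwise the current busy period began before $k$, so $A(2k-u,2k]>u$ for some integer $u>k$. We bound the probability of this last event.

By (L1), the Poisson part of $A(2k-u,2k]$ is at most $(1-\epsilon/4)u$ for all $u>k$, except with probability exponentially small in $k$.

Now let $v=2^sk$ with $s\ge0$, and consider $u\in(v,2v]$. By (L2), the levels with $W_l\le v$ contribute at most $\epsilon u/8$ repairs. By (L3), the other levels make at most $Cv^{1-c+O(\epsilon)}$ repairs during $(2k-2v,2k]$ in expectation. By Markov's inequality, they make more than $\epsilon v/8$ with probability at most $Cv^{-c+O(\epsilon)}$.

Summing over $s$, the sequences $X$ and $X'$ differ after time $2k$ with probability at most $Ck^{-c+O(\epsilon)}$. Hence
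$$\alpha_{2k+1}\le k^{-c/2+O(\epsilon)}+Ck^{-c+O(\epsilon)},$$
which proves the proposition. ∎
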